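# When Is Local Training Admissible? Stein's Phenomenon under Parameter-Dependent Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variance-aware empirical Bayes model of Chang, Auddy and Paul (2026), each of $K$ clients reports a Gaussian estimate of its own $d$-dimensional parameter, and the covariance is a known function of that parameter. We ask when local training, which leaves these estimates unchanged, is admissible. For constant covariances the answer is Stein's condition $Kd\le2$. We show that this answer fails in both directions at finite sample sizes. For continuous diagonal covariance functions it fails only for a single client with $d=2$, whose estimate is generically inadmissible beyond an explicit sample size. For full covariance functions with ellipticity ratio $\tau$, one estimator dominates local training under all of them if and only if $K\{1+(d-1)/\tau\}>2$. In every dimension $d$ and for every $\tau>d-1$, we construct a smooth, known covariance function under which a single client's estimate is admissible. The proofs study the improper priors for which the generalized Tweedie correction vanishes.

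## 1 Introduction

Personalized federated learning rests on the premise that a client can do better than the estimate computed from its own data. Chang, Auddy and Paul (2026) study this premise in a Gaussian model motivated by M-estimation. Client $k$ reports $\hat\theta_k\sim\mathcal N(\theta_k,\Sigma_k(\theta_k)/n_k)$, where the function $\Sigma_k$ is known. They derive a Tweedie formula in which the correction to $\hat\theta_k$ is built from variance-weighted marginal densities, one for each coordinate. They also remark that a diffuse prior should switch the correction off and return local training.

For a constant covariance this is true, since Lebesgue measure makes the correction vanish. That fact underlies the theory of Stein (1956) and Brown (1971), by which local training is admissible exactly when $Kd\le2$. For a parameter-dependent covariance, the vanishing of the correction is a system of $d$ integral equations in one unknown measure. Lebesgue measure need not solve it, and there may be no solution.

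In this paper, we ask whether the correction can be switched off, and when local training is admissible. We call a possibly improper prior *neutral* if its correction is identically zero. Admissibility requires a neutral prior, and a neutral prior of quadratic volume growth suffices. The work lies in constructing such priors or ruling them out.

Our contributions concern the two covariance regimes considered by Chang et al.

1. **Diagonal covariance.** Local training is admissible if and only if $Kd\le2$ and a neutral prior exists (Theorem 4.1). For $d=1$ every continuous, uniformly elliptic variance function has a neutral prior, while a step function can make a single scalar estimate inadmissible. For $d=2$, a single client's estimate is inadmissible at all large sample sizes unless the ratio of its two variances factorizes over the coordinates (Theorem 4.2). The gain from shrinkage can be bounded below over all priors, however diffuse.

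2. **Full covariance.** If the eigenvalues lie in an interval whose endpoints have ratio $\tau$, each client contributes an effective dimension $1+(d-1)/\tau$. Local training can be dominated simultaneously for all such covariance functions exactly when these dimensions sum to more than two. Below this threshold there is one smooth covariance function under which it cannot be dominated, even by an estimator that knows the function (Theorem 4.4). Thus Stein's phenomenon can be absent in any dimension, with Gaussian noise, squared error loss and an unrestricted mean.

### 1.1 Comparisons to Related Work

**Admissibility of the Gaussian mean.** For a known constant covariance, the critical dimension is three whatever the condition number (Stein, 1956; Berger, 1976). Bock (1975) showed that spherically symmetric shrinkage succeeds when $\operatorname{tr}\Sigma>2\|\Sigma\|$, which gives the positive half of our threshold for $K=1$. Our converse shows that this restriction can bind on all estimators once $\Sigma$ depends on the mean. Brown (1975) and Shinozaki (1980) obtain improvements under uncertain loss weights, and our diagonal case $Kd\ge3$ should be regarded as a variant of their results. Critical dimensions other than three are known for other families and for parameter-weighted losses (Berger, 1980; Brown, 1980).

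**Parameter-dependent variance.** Exact results exist for special models, such as a known coefficient of variation (Gleser and Healy, 1976). General models have been treated heuristically or to second order in the sample size (Brown, 1979; Ghosh and Sinha, 1981; DasGupta and Ghosh, 1983). The gradient condition in Proposition 4.5 is of the kind that arises there. Such expansions do not decide admissibility at a fixed sample size, and we know of no earlier result that does so for a general class of covariance functions.

**Location–scale mixtures.** Tweedie formulas with latent variances are derived by Zhao and Sugasawa (2026) and Torres (2026), who use an additional variance statistic. Nguyen and Nguyen (2026) study identifiability of Gaussian location–scale mixtures through the exit behavior of space–time Brownian motion, and obtain mixing representations on curves. Lemma 3.2 is a representation of this type, based on the barrier stopping times of Root (1969). We do not claim it as new.

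## 2 Framework and Model

### 2.1 Model

The server observes independent estimates
$$\hat\theta_k\sim\mathcal N\big(\theta_k,\Sigma_k(\theta_k)/n_k\big),\qquad \theta_k\in\mathbb R^d,\quad k=1,\dots,K.$$
Fix $0<\underline s<\bar s<\infty$ and write $\tau:=\bar s/\underline s$.

**Assumption 1 (Regularity).** Each $\Sigma_k$ is continuous, and $\underline sI\preceq\Sigma_k\preceq\bar sI$ on $\mathbb R^d$.

Chang et al. additionally require $\Sigma_k$ to be diagonal, Lipschitz and $C^1$. We impose such conditions only where stated.

Stack the estimates into $X\in\mathbb R^N$, where $N:=Kd$. Then $X\sim\mathcal N(\theta,S(\theta))$, where $S(\theta)$ is block diagonal and belongs to
$$\mathcal S:=\{S:aI\preceq S\preceq bI\},\qquad a:=\underline s/\max_kn_k,\quad b:=\bar s/\min_kn_k .$$
It is convenient to call any nonempty set $\Omega\subseteq\mathbb R^N\times\mathcal S$ of pairs $\omega=(\theta,S)$ a model. Known covariance functions correspond to the graph of $S(\cdot)$, and we identify measures on this graph with measures on $\mathbb R^N$.

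The risk of an estimator $\delta$ is $\mathcal R(\omega,\delta):=\mathbb E_\omega\|\delta(X)-\theta\|^2$. *Local training* is the estimator $X$. An estimator *dominates* it if its risk is nowhere larger and somewhere smaller on $\Omega$. Local training is *admissible* if no estimator dominates it. When $K=1$ we write $\Sigma$ and $n$ for $\Sigma_1$ and $n_1$.

### 2.2 Generalized Tweedie Formula and Neutral Priors

Let $\varphi(x;\omega)$ be the density of $\mathcal N(\theta,S)$. For a nonzero measure $G$ such that $G(\|\theta\|\le r)$ grows at most polynomially, define
$$f_G(x):=\int\varphi(x;\omega)\,dG,\qquad T_G(x):=\int S\,\varphi(x;\omega)\,dG,$$
$$q_G(x):=\int(\theta-x)\varphi(x;\omega)\,dG=\operatorname{div}T_G(x).$$
The posterior mean is $x+q_G(x)/f_G(x)$. If $S$ is diagonal, the diagonal entries $\tilde f_i$ of $T_G$ are the variance-weighted densities of Chang et al., in the original scale, and $q_{G,i}=\partial_i\tilde f_i$. For finite $G$, the excess Bayes risk of local training is
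$$\mathcal E(G):=\int\frac{\|q_G\|^2}{f_G}\,dx .$$
We call $G$ a **neutral prior** if $q_G\equiv0$. Throughout, $\langle x\rangle:=(1+\|x\|^2)^{1/2}$, $\phi_S$ is the density of $\mathcal N(0,S)$, and $\phi_s:=\phi_{sI}$ for a scalar $s$.

## 3 Neutral Priors and a Shrinkage Estimator

### 3.1 Neutral priors

The first result adapts the arguments of Blyth (1951), Stein (1955) and Brown (1971) to our model. The results of this section are proved in Appendix B.

**Proposition 3.1.** Let $\Omega$ be a model.

1. If local training is admissible, then the closure of $\Omega$ carries a neutral prior $G$. With $\nu:=2Nb/a$, it can be chosen so that
$$\int_{\|x\|\le1}f_G=1,\qquad\int\langle x\rangle^{-2\nu}f_G\le2.\tag{1}$$
2. Suppose $\Omega$ is closed and carries a neutral prior with $G(\|\theta\|\le r)=O(r^2)$. Then every estimator whose risk is nowhere larger than that of $X$ equals $X$ almost everywhere. In particular, local training is admissible.

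The next lemma moves a mixing measure onto the graph of a scalar variance function.

**Lemma 3.2 (Sweeping).** Let $S_0\succ0$ and let $v:\mathbb R^N\to(0,\infty)$ be continuous. For every $\sigma$-finite measure $\lambda$ on $\{(y,s):s\ge v(y)\}$ there is a measure $H$ such that, for almost every $x$,
$$\int\phi_{sS_0}(x-y)\,\lambda(dy,ds)=\int\phi_{v(\theta)S_0}(x-\theta)\,H(d\theta).$$
If $\lambda$ is carried by $\{v(y)<s_*,\ s\le s_*\}$, then $H$ is carried by $\{v<s_*\}$.

Suppose $S(\theta)=v(\theta)S_0\in\mathcal S$, and let $\lambda$ be Lebesgue measure in $y$ at the level $s=\sup v$. The prior $G:=H/v$ then has $T_G\equiv S_0$. Hence **every continuous covariance function of this form has a neutral prior**. This includes every continuous variance function in dimension one.

### 3.2 An estimator that does not use the covariance functions

Split $x$ into $J$ blocks $x_1,\dots,x_J$, and let $D>2/J$. Put $\eta:=\min\{1,(D-2/J)/4\}$, and choose $\alpha>0$ so small that $(1+J\eta)^{\eta/\alpha}\ge Jb/(a\eta)$. Define
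$$\delta_j(x):=\Big(1-\frac{a\eta}{J\langle x_j\rangle^{\eta}M(x)^{2-\eta}}\Big)x_j,\qquad M(x):=\Big(\sum_{i=1}^J\langle x_i\rangle^\alpha\Big)^{1/\alpha}.\tag{2}$$

**Proposition 3.3.** Suppose $S\in\mathcal S$ is block diagonal and its blocks satisfy $\operatorname{tr}S_j\ge D\|S_j\|$. Then for every $\theta$, with $\omega=(\theta,S)$,
$$\mathcal R(\omega,\delta)\le\mathcal R(\omega,X)-\frac{a^2\eta^2}{J}\,\mathbb E_\omega M(X)^{-2}.$$

The estimator shrinks small blocks proportionally more than large ones. This compensates for not knowing which block has the largest variance.

## 4 Theoretical Properties of Local Training

### 4.1 Diagonal covariance

**Theorem 4.1.** Suppose Assumption 1 holds and every $\Sigma_k$ is diagonal. Local training is admissible if and only if $Kd\le2$ and a neutral prior exists. In particular:

1. If $Kd\ge3$, it is dominated by (2) with $J=Kd$ and $D=1$.
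2. If $d=1$ and $K\le2$, it is admissible for all variance functions and all sample sizes.

The proof is in Section A.3. Two scalar clients therefore cannot improve uniformly on their total risk, whereas three always can.

**Remark 1 (Continuity is needed).** Let $K=d=1$, and let $\Sigma=\bar s$ on $[-1,1]$ and $\Sigma=\underline s$ elsewhere. Then local training is inadmissible for every $n$. This is also proved in Section A.3.

### 4.2 Stein's phenomenon in the plane

The remaining diagonal case is $K=1$, $d=2$. Write $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ and $\Lambda:=\log(\sigma_1^2/\sigma_2^2)$. Define the *interaction*
$$\Gamma:=\sup_{x,y\in\mathbb R^2}\big|\Lambda(x_1,x_2)-\Lambda(x_1,y_2)-\Lambda(y_1,x_2)+\Lambda(y_1,y_2)\big|.$$
It vanishes exactly when $\sigma_1^2/\sigma_2^2$ is a function of $\theta_1$ times a function of $\theta_2$. The condition $\Gamma>0$ is open and dense in the uniform norm.

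**Theorem 4.2.** Let $K=1$ and $d=2$, and let $\Sigma$ be diagonal and satisfy Assumption 1.

1. Local training is admissible for every $n$ in each of three cases: $\Lambda$ is constant; each $\sigma_i$ depends only on $\theta_i$; or both depend only on the same coordinate.
2. If $\Gamma>0$, local training is inadmissible for all large $n$. If $\sigma_1^2$ and $\sigma_2^2$ are $L$-Lipschitz, it suffices that
$$n>\frac{128\,\bar sL^2}{\underline s^2\,\Gamma^2}.\tag{3}$$
3. If $\Lambda$ has a limit at infinity that it never attains, local training is inadmissible for every $n$.
4. For $n=1$ there is a smooth Lipschitz $\Sigma$ with $\Gamma>0$ under which local training is admissible.

The proof is in Section A.4. Part 3 applies to $\operatorname{diag}(1+\varepsilon e^{-\|\theta\|^2},1)$ for every $\varepsilon>0$. Stein's admissibility theorem in the plane is thus destroyed by arbitrarily small analytic perturbations of the covariance.

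Replacing the function in part 4 by $\Sigma(\sqrt n\,\theta)$ gives an admissible example at sample size $n$, with the same $\Gamma$ and with $L\asymp\sqrt n$. So the factor $L^2$ in (3) cannot be improved.

**Corollary 4.3.** In Theorem 4.2, suppose that $\Lambda$ has a limit at infinity, or is a function of $\|\theta\|$, or is a function of $w^\top\theta$ with $w_1w_2\ne0$. If $\Lambda$ is constant, local training is admissible for every $n$. Otherwise it is inadmissible for all large $n$.

The James–Stein gain vanishes as $\|\theta\|\to\infty$. The planar gain need not.

**Remark 2 (A gain under every prior).** Let $0<\kappa<1$, $u:=\theta_1+\theta_2$ and $\Sigma=\operatorname{diag}(1+\kappa\cos u,\,1-\kappa\cos u)$. Then $U:=X_1+X_2\sim\mathcal N(u,2/n)$. Put
$$g(X):=e^{1/n}\sin U\,(-1,1)^\top+\tfrac\kappa4e^{4/n}\sin2U\,(1,1)^\top .$$
We have $\mathbb E\operatorname{tr}(\Sigma\nabla g)=-2\kappa\cos^2u+\kappa\cos2u=-\kappa$ and $\|g\|^2\le3e^{8/n}$. With $t:=\kappa e^{-8/n}/(3n)$, Stein's identity gives
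$$\mathcal R(\theta,X+tg)\le\frac2n-\frac{\kappa^2e^{-8/n}}{3n^2}\qquad\text{for all }\theta .$$
So local training has constant risk $2/n$ but is not minimax, and $\mathcal E(G)\ge\kappa^2e^{-8/n}/(3n^2)$ for every probability measure $G$. Shrinkage does not disappear, however diffuse the prior.

### 4.3 Full covariance and the critical dimension

Without diagonality the ellipticity ratio matters. Define
$$d_\tau:=1+\frac{d-1}{\tau}.$$

**Theorem 4.4.** Fix $K,d,\underline s,\bar s$ and the sample sizes.

1. If $Kd_\tau>2$, the estimator (2) with $J=K$ and $D=d_\tau$ dominates local training under all covariance functions satisfying Assumption 1.
2. If $Kd_\tau\le2$, no estimator has this property.
3. If $Kd_\tau<2$, that is, if $K=1$ and $\tau>d-1$, there is a covariance function satisfying Assumption 1 under which local training is admissible. It is $C^\infty$, with bounded derivatives of every order.

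The proof is in Section A.5. Setting $\tau=1$ in the threshold recovers Stein's condition $Kd\ge3$. The function in part 3 is uniformly elliptic, Lipschitz and $C^1$, as Chang et al. require, but for $d\ge3$ it is not diagonal. By Theorem 4.1 it cannot be. The diagonal restriction therefore changes whether any improvement is possible.

The function in part 3 depends on $n$. For a fixed function and large $n$, the obstruction in Theorem 4.2 extends to full matrices.

**Proposition 4.5.** Let $K=1$, and let $\Sigma$ be $C^\infty$ and satisfy Assumption 1. If the vector field $\Sigma^{-1}\operatorname{div}\Sigma$ is not a gradient, then local training is inadmissible for all large $n$.

The proof is in Section A.6.

## 5 Discussion

When the covariance depends on the parameter, dimension alone does not decide whether local training can be improved. Two mechanisms change the answer. The equations for a neutral prior are overdetermined for $d\ge2$, which produces inadmissibility in the plane. A covariance elongated in the radial direction can support a neutral prior of slow growth, which produces admissibility in high dimensions.

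Our results concern the Gaussian working model, not the exact law of an M-estimator. The explicit estimators prove domination but are not tuned for practical gains.

Three questions remain open. First, in the planar cases not covered by Theorem 4.2, the criterion of Theorem 4.1 is exact but not explicit. Second, at $\tau=d-1$ we rule out a common dominating estimator but do not exhibit a single covariance function with $X$ admissible. Third, Proposition 4.5 says nothing about $\Sigma=(\nabla^2A)^{-1}$, the form taken in canonical generalized linear models, because the cofactor matrix of a Hessian is divergence free.

# Appendices

## A Proof of Main Results

### A.1 Proof overview and comparison with prior work

Brown's theory writes the Tweedie correction as $\nabla\log f_G$. Here $q_G$ is the divergence of a matrix field, and we work with that field directly. In the diagonal case, neutrality says that $\tilde f_i$ does not depend on $x_i$. This both bounds the growth of $G$ and constrains the variance ratio.

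For Theorem 4.4 we use radially elongated matrices. Their effect on the apparent dimension of an elliptic operator is classical (Gilbarg and Serrin, 1956). The difficulty is to obtain exact neutrality from a positive prior while assigning one covariance, smoothly, to each mean. We place elongated Gaussians on a sequence of spheres and cancel their divergence with isotropic Gaussians. We then use null controllability of the heat equation to move the isotropic centers away from the spheres without changing their mixture (Lemma B.1).

### A.2 Notation

We write $e_y:=y/\|y\|$, and $\mathbb E_x$ for posterior expectation under $G$ given $X=x$. Put $\mathcal D(\omega,g):=\mathcal R(\omega,X+g)-\mathcal R(\omega,X)$. When this is finite,
$$\mathcal D(\omega,g)=\mathbb E_\omega\big[\|g\|^2+2g^\top(X-\theta)\big].$$
For smooth $g$ with bounded gradient, Stein's identity gives $\mathbb E_\omega g^\top(X-\theta)=\mathbb E_\omega\operatorname{tr}(S\nabla g)$.

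Since $\mathbb P_\omega(\|X-\theta\|\le1)$ is bounded below, every measure $G$ satisfies
$$G(\|\theta\|\le r)\le C\int_{\|x\|\le r+1}f_G .\tag{4}$$
Differentiation gives $\operatorname{div}q_G=f_G\{\mathbb E_x(\theta-x)^\top S^{-1}(\theta-x)-N\}$. Hence a neutral prior satisfies
$$\mathbb E_x\|\theta-x\|^2\le Nb\qquad\text{for all }x.\tag{5}$$

### A.3 Proof of Theorem 4.1 and Remark 1

If $N\ge3$, apply Proposition 3.3 with each coordinate as a block.

Let $N\le2$. The graph of $S(\cdot)$ is closed, so admissibility gives a neutral prior by Proposition 3.1. Conversely, let $G$ be neutral. Then $\tilde f_i$ does not depend on $x_i$, and $af_G\le\tilde f_i\le bf_G$. Changing one coordinate of $x$ therefore changes $f_G$ by a factor of at most $b/a$, so $f_G$ is bounded. By (4), $G(\|\theta\|\le r)=O(r^N)$, and Proposition 3.1 gives admissibility.

For $d=1$, Lemma 3.2 supplies a neutral prior for each client. A product of neutral priors is neutral, which proves part 2. ∎

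For Remark 1, suppose the closure of the graph carries a neutral prior. Write it as $G_a+G_b$, where $G_a$ has variance $a$ and lives on $\{|\theta|\ge1\}$, and $G_b$ has variance $b$ and lives on $[-1,1]$. Then
$$T_G=\phi_a*(aG_a+b\,G_b*\phi_{b-a})$$
is a positive constant. Gaussian convolution is injective on tempered distributions, so $b\,G_b*\phi_{b-a}$ equals that constant on $(-1,1)$. This function is analytic and integrable on $\mathbb R$, a contradiction. ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.3

By Theorem 4.1, it suffices in each case to decide whether a neutral prior exists.

**Part 1.** If $\Lambda$ is constant, use Lemma 3.2. In the second case, take the product of two one-dimensional neutral priors. If both variances depend only on $\theta_1$, take the product of a neutral prior for $\sigma_1^2/n$ with Lebesgue measure in $\theta_2$. Integrating over $\theta_2$ first shows that both components of $q_G$ vanish. The case of $\theta_2$ is symmetric.

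**Part 2.** Let $G$ be neutral. Then $\tilde f_1$ depends only on $x_2$, and $\tilde f_2$ only on $x_1$. Thus
$$\tilde\Lambda(x):=\log\frac{\tilde f_1(x)}{\tilde f_2(x)}=\log\frac{\mathbb E_x\sigma_1^2(\theta)}{\mathbb E_x\sigma_2^2(\theta)}$$
has zero interaction. By (5), $\mathbb E_x\|\theta-x\|^2\le2\bar s/n$. If neutral priors exist along a sequence $n\to\infty$, then $\tilde\Lambda\to\Lambda$ pointwise, because the variances are bounded and continuous. Hence $\Gamma=0$.

In the Lipschitz case, $|\mathbb E_x\sigma_i^2(\theta)-\sigma_i^2(x)|\le L\sqrt{2\bar s/n}$, and both terms are at least $\underline s$. Therefore $|\tilde\Lambda-\Lambda|\le2L\sqrt{2\bar s/n}/\underline s$, and so $\Gamma\le8L\sqrt{2\bar s/n}/\underline s$. This contradicts (3).

**Part 3.** Let $\sigma_1^2/\sigma_2^2\to\rho$ at infinity, and let $G$ be neutral. By (5), $\mathbb E_x[\sigma_1^2-\rho\sigma_2^2]\to0$ as $\|x\|\to\infty$. Hence $\tilde f_1(x_2)/\tilde f_2(x_1)\to\rho$.

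Letting $x_1\to\infty$ with $x_2$ fixed shows that $\tilde f_1$ is constant. Likewise $\tilde f_2$ is constant, and so $\tilde f_1=\rho\tilde f_2$. This says $\int(\sigma_1^2-\rho\sigma_2^2)\varphi\,dG=0$, although the integrand has a fixed strict sign.

**Part 4.** Fix $a_1\in(a,b)$ and apply Lemma B.1 with $d=2$ and $Q\equiv1$. The prior $G=H/v$ has $T_G\equiv I$ for any covariance function that equals $vI$ on $\{v<a_1\}$. Start from $vI$ and add to its first diagonal entry a small smooth bump supported in a disc inside $\{v=a_1\}$. Then $G$ remains neutral. The function $\Lambda$ is nonzero and compactly supported, so $\Gamma>0$. ∎

For Corollary 4.3, we show that $\Gamma=0$ forces $\Lambda$ to be constant. If $\Gamma=0$, then $\Lambda(\theta)=\Lambda_1(\theta_1)+\Lambda_2(\theta_2)$, and such a function has a limit at infinity only if it is constant. If $\Lambda=F(\|\theta\|^2)$ or $\Lambda=F(w^\top\theta)$, then $F-F(0)$ is additive, on $[0,\infty)$ or on $\mathbb R$ respectively. It is also bounded, so it vanishes. ∎

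### A.5 Proof of Theorem 4.4

**Part 1.** The $k$th block satisfies
$$\operatorname{tr}S_k\ge\|S_k\|+(d-1)\underline s/n_k\ge d_\tau\|S_k\|,$$
so Proposition 3.3 applies.

For parts 2 and 3, constant isotropic covariances settle the cases with $Kd\le2$. In the remaining cases $K=1$, $d\ge3$ and $b\ge(d-1)a$, which we now assume.

For $m\in C^1[0,\infty)$ we have, in the sense of distributions,
$$\operatorname{div}\big(\|y\|^{1-d}m(\|y\|)\,e_ye_y^\top\big)=\|y\|^{1-d}m'(\|y\|)\,e_y .\tag{6}$$
To see this, pair the matrix field with $\nabla g$ for a test field $g$. In polar coordinates the pairing is $\iint m(\rho)\,\partial_\rho\{e^\top g(\rho e)\}\,d\rho\,de$. Integrate by parts in $\rho$. The boundary term $-m(0)\int e^\top g(0)\,de$ vanishes by symmetry.

**Part 2.** An estimator with the stated property has risk at most that of $X$ under every constant covariance in $\mathcal S$. By Proposition 3.1, it suffices to find a neutral prior of quadratic growth on $\mathbb R^d\times\mathcal S$.

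Let $S_y:=a\{I+(d-2)e_ye_y^\top\}\in\mathcal S$. Give $y$ the density $\|y\|^{2-d}$, draw $\theta\sim\mathcal N(y,bI-S_y)$, and let $G$ be the resulting measure of $(\theta,S_y)$. Then
$$f_G=\|y\|^{2-d}*\phi_b\le C\langle x\rangle^{2-d},\qquad T_G=(\|y\|^{2-d}S_y)*\phi_b .$$
By (4), $G$ has quadratic growth. By (6) with $m(\rho)=\rho$, and since $\nabla\|y\|^{2-d}=-(d-2)\|y\|^{1-d}e_y$, the field $\|y\|^{2-d}S_y$ is divergence free. Hence $G$ is neutral.

**Part 3.** Now $b>(d-1)a$. Choose $a<a_1<a_2<b/(d-1)$ and put
$$c:=b-a_2,\qquad\gamma:=\frac c{d-2}-a_2>0 .$$

*Step 1: elongated Gaussians on spheres.* Let $r_j:=r_0+j\ell$ for $j\ge1$, where $r_0\ge2$ and $0<\ell\le1$ will be chosen below. Let $G_1$ put on the sphere of radius $r_j$ the image of the surface measure of the unit sphere, multiplied by $j\ell^2$. This measure has quadratic growth. At the point $r_je$, use the covariance $a_2I+c\,ee^\top$.

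An observation from this point has the form $(r_j+\sqrt c\,Z_0)e+\sqrt{a_2}\,Z$, with $Z_0$ and $Z$ independent standard Gaussians. Consequently
$$T_{G_1}=\big[\|y\|^{1-d}m(\|y\|)(a_2I+c\,e_ye_y^\top)\big]*\phi_{a_2},$$
where, with $\phi_c$ one-dimensional,
$$m(\rho):=\sum_{j\ge1}j\ell^2\{\phi_c(\rho-r_j)+\phi_c(\rho+r_j)\}.$$
The function $m$ is smooth and even, and $m(\rho)=O(1+\rho)$. Define the radial function
$$P(\rho):=c(d-1)\int_\rho^\infty s^{-d}m(s)\,ds-b\,\rho^{1-d}m(\rho).\tag{7}$$

The function $\Pi:=P+a_2\rho^{1-d}m$ satisfies $\Pi'=-c\rho^{1-d}m'$. Near the origin $m'=O(\rho)$, so $\Pi$ and $\Pi'$ are $O(\rho^{2-d})$. The distributional gradient of $\Pi$ is therefore $\Pi'e_y$. By (6), the field $\Pi I+c\|y\|^{1-d}m\,e_ye_y^\top$ is divergence free. Convolving with $\phi_{a_2}$ gives
$$\operatorname{div}\big[T_{G_1}+(P*\phi_{a_2})I\big]=0.\tag{8}$$

*Step 2: positivity of the isotropic part.* The function $P$ is negative near the origin, but we show that $Q:=P*\phi_{a_2-a_1}$ is positive. In this step, constants do not depend on $r_0$ or $\ell$.

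Let $m_0(\rho):=(\rho-r_0)_+$. Replacing $m$ by $m_0$ in (7) gives
$$P_0(\rho)=\frac c{d-2}(\rho\vee r_0)^{2-d}-a_2\rho^{1-d}(\rho-r_0)_+\ge\gamma(\rho\vee r_0)^{2-d}.$$

The sum $\sum_jj\ell^2\phi_c(\rho-r_j)$ is a Riemann sum of mesh $\ell$ for $r\mapsto m_0(r)\phi_c(\rho-r)$. This function has total variation at most $C(1+\rho)$, and its integral is within $\sqrt c$ of $m_0(\rho)$. So the sum is within $C\ell(1+\rho)+\sqrt c$ of $m_0(\rho)$.

For $\rho\le r_0/2$ we have $r_j-\rho\ge r_0/2+j\ell$, and the sum is at most $Ce^{-r_0^2/(8c)}$. The sum involving $\phi_c(\rho+r_j)$ obeys this last bound for all $\rho\ge0$. Hence
$$|m-m_0|\le C(\ell+r_0^{-1})\,\rho\,\mathbf 1\{\rho\ge r_0/2\}+Ce^{-r_0^2/(8c)}.$$
Inserting this in (7) yields
$$|P-P_0|\le C(\ell+r_0^{-1})(\rho\vee r_0)^{2-d}+Ce^{-r_0^2/(8c)}\rho^{1-d}.$$
For small $\ell$ and large $r_0$ it follows that
$$P(\|y\|)\ge\tfrac\gamma2r_0^{2-d}\langle y\rangle^{2-d}-Ce^{-r_0^2/(8c)}\|y\|^{1-d}.$$

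Convolution with $\phi_{a_2-a_1}$ turns $\langle y\rangle^{2-d}$ into a function comparable to it, and turns $\|y\|^{1-d}$ into a function at most $C\langle y\rangle^{1-d}$. For large $r_0$ the positive term therefore dominates everywhere. Fix such $r_0$ and $\ell$. Together with the corresponding upper bound, this gives $Q\asymp\langle y\rangle^{2-d}$, with constants that may now depend on $r_0$.

*Step 3: the covariance function.* Apply Lemma B.1 to $Q$ to obtain $h$, $v$ and $H$. Let $\beta:\mathbb R\to[0,1]$ be smooth and supported in $(-h/2,h/2)$, with $\beta(0)=1$. Define
$$S(\theta):=v(\theta)I+\sum_{j\ge1}\beta(\|\theta\|-r_j)\big\{(a_2-a_1)I+c\,e_\theta e_\theta^\top\big\},\qquad\Sigma:=nS .$$
This function is smooth, has bounded derivatives of every order, and satisfies $aI\preceq S\preceq bI$. On the spheres it equals the covariance used in Step 1. On $\{v<a_1\}$, which carries $H$, it equals $vI$. Thus $G_2:=H/v$ has
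$$T_{G_2}=(Q*\phi_{a_1})I=(P*\phi_{a_2})I .$$
By (8), $G_1+G_2$ is neutral. It has quadratic growth, so Proposition 3.1 gives admissibility. ∎

### A.6 Proof of Proposition 4.5

Suppose local training is admissible along a sequence $n\to\infty$, and take neutral priors $G_n$ satisfying (1). The exponent $\nu=2d\tau$ does not depend on $n$. Jensen's inequality gives $\mathbb E_\theta\langle X\rangle^{-2\nu}\ge(\langle\theta\rangle^2+d\bar s)^{-\nu}$. Hence $\int\langle\theta\rangle^{-2\nu}dG_n$ is bounded, and a subsequence converges vaguely to a measure $\pi$.

Since $\sup_{\|\theta\|>2}\langle\theta\rangle^{2\nu}\mathbb P_\theta(\|X\|\le1)\to0$, the normalization in (1) gives $\pi(\|\theta\|\le2)\ge1$.

For a smooth compactly supported field $g$, neutrality and Stein's identity give
$$\int\mathbb E_\theta\operatorname{tr}\{\Sigma(\theta)\nabla g(X)\}\,dG_n=0 .$$
Also $\sup_\theta\langle\theta\rangle^{2\nu}\|\mathbb E_\theta\nabla g(X)-\nabla g(\theta)\|\to0$. In the limit, $\operatorname{div}(\Sigma\pi)=0$, or equivalently
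$$\nabla\pi=-(\Sigma^{-1}\operatorname{div}\Sigma)\,\pi .$$
Iterating this equation in local Sobolev spaces shows that $\pi$ is a smooth function. Along every line it solves a homogeneous linear differential equation, so it is positive everywhere. Hence $\Sigma^{-1}\operatorname{div}\Sigma=-\nabla\log\pi$, a contradiction. ∎

## B Technical Results

### B.1 Proof of Proposition 3.1

**Part 1.** Fix $\omega_0\in\Omega$ and $\varepsilon>0$. We first recover Stein's (1955) condition: some finitely supported $G$ on $\Omega$ has $\mathcal E(G)<\varepsilon G(\{\omega_0\})$.

Suppose not. For finite $F\subseteq\Omega$ containing $\omega_0$ and for $t>0$, let
$$\mathcal K_{F,t}:=\big\{g\in L^2(\mathbb P_{\omega_0}):\mathcal D(\omega,g)+\varepsilon\mathbf 1\{\omega=\omega_0\}\le t\text{ for all }\omega\in F\big\}.$$
If this set were empty, separation of convex sets in $\mathbb R^F$ would give a probability measure $G$ on $F$ with
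$$\int\mathcal D(\omega,g)\,dG+\varepsilon G(\{\omega_0\})\ge t$$
for every $g$ of finite risk on $F$. The Bayes correction $g=q_G/f_G$ has finite risk, since the Bayes rule is bounded. It would give $\varepsilon G(\{\omega_0\})-\mathcal E(G)\ge t$, contrary to our supposition.

So each $\mathcal K_{F,t}$ is nonempty. It is convex, bounded, and closed by Fatou's lemma, hence weakly compact. These sets have the finite intersection property. For $g$ in their intersection, $X+g$ dominates $X$, contradicting admissibility.

Since $\int_{\|x\|\le1}f_G\ge G(\{\omega_0\})\,\mathbb P_{\omega_0}(\|X\|\le1)$, rescaling gives finitely supported $G_j$ with
$$\int_{\|x\|\le1}f_{G_j}=1,\qquad\mathcal E(G_j)\to0 .$$

Now let $g(x):=-x\langle x\rangle^{-2\nu}$. Then $\|g\|^2\le\langle x\rangle^{-2\nu}$, and for $S\in\mathcal S$,
$$\operatorname{tr}(S\nabla g)=\langle x\rangle^{-2\nu}\Big(\frac{2\nu\,x^\top Sx}{\langle x\rangle^2}-\operatorname{tr}S\Big)\ge Nb\big(\langle x\rangle^{-2\nu}-2\cdot\mathbf 1\{\|x\|\le1\}\big).$$
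Put $I_j:=\int\langle x\rangle^{-2\nu}f_{G_j}$. Stein's identity and the Cauchy–Schwarz inequality give
$$Nb(I_j-2)\le-\int g^\top q_{G_j}\le\sqrt{I_j\,\mathcal E(G_j)}.$$
Thus $\limsup I_j\le2$. By Jensen's inequality, $\int\langle\theta\rangle^{-2\nu}dG_j$ is bounded.

Pass to a vague limit $G$ on the closure of $\Omega$. It has polynomial growth. By Gaussian decay, $f_{G_j}\to f_G$ and $q_{G_j}\to q_G$ pointwise, and boundedly on compact sets. This and Fatou's lemma give (1), so $G\ne0$. On any ball $B$,
$$\int_B\|q_{G_j}\|\le\Big(\mathcal E(G_j)\int_Bf_{G_j}\Big)^{1/2}\to0 .$$
Hence $q_G\equiv0$.

**Part 2.** We use Blyth's method, with a Cauchy–Schwarz step like that of Eaton (1992). For large $r$ define $w:=1+\|\theta-x\|$ and
$$\chi(\theta):=\Big(1-\frac{\log(1+\|\theta\|)}{\log r}\Big)_+,\qquad\psi(x):=\frac1{\log r}\min\Big\{\frac1{1+\|x\|},\frac r{(1+\|x\|)^2}\Big\}.$$
The ratio $(1+\|\theta\|)/(1+\|x\|)$ lies in $[1/w,w]$, so $\psi(x)\le w^2\psi(\theta)$. With $z:=1+\min(\|x\|,\|\theta\|)$, it also gives
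$$|\chi(\theta)-\chi(x)|\le\frac{w\,\mathbf 1\{z<r\}}{z\log r}\le w^3\psi(x).$$

Let $\bar\chi:=\mathbb E_x\chi(\theta)$, so that $|\chi(\theta)-\bar\chi|\le\psi(x)(w^3+\mathbb E_xw^3)$. Neutrality gives
$$q_{\chi^2G}/f_G=\mathbb E_x[(\chi^2-\bar\chi^2)(\theta-x)].$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\|q_{\chi^2G}/f_G\|^2\le\mathbb E_x(\chi+\bar\chi)^2\cdot\mathbb E_x[(\chi-\bar\chi)^2w^2]\le16\,\mathbb E_x[\chi^2]\,\psi(x)^2\,\mathbb E_x[w^8].$$
Since $f_{\chi^2G}=f_G\,\mathbb E_x\chi^2$, we obtain
$$\mathcal E(\chi^2G)\le16\int\psi(\theta)^2\,\mathbb E_\omega[w^{12}]\,dG\le\frac C{\log r}.$$
The last step sums over dyadic annuli and uses quadratic growth.

Now suppose $\mathcal D(\cdot,g)\le0$ on $\Omega$. Then $\mathbb E_\omega\|g\|^2\le4Nb$, so $V_r:=\int\|g\|^2f_{\chi^2G}$ is finite. Integrating $\mathcal D\le0$ against $\chi^2G$ gives
$$V_r\le2\int g^\top q_{\chi^2G}\le2\sqrt{V_r\,\mathcal E(\chi^2G)}.$$
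So $V_r\to0$. As $\chi\uparrow1$, monotone convergence gives $\int\|g\|^2f_G=0$. ∎

### B.2 Proof of Lemma 3.2

Let $B$ be a Brownian motion with $\operatorname{Cov}(B_1)=S_0$. Given $(y,s)$, the continuous process $t+v(y+B_t)$ is at most $s$ at time $0$ and exceeds $s$ at time $s$. Let $\zeta$ be the first time it equals $s$, and put $\theta:=y+B_\zeta$.

Since $s-\zeta=v(\theta)$, the strong Markov property shows that $y+B_s$ is conditionally $\mathcal N(\theta,v(\theta)S_0)$ given $\theta$. Its unconditional law is $\mathcal N(y,sS_0)$. Let $H$ be the law of $\theta$ integrated against $\lambda$.

For the last claim, if $\zeta=0$ then $v(\theta)=v(y)<s_*$. Otherwise $v(\theta)=s-\zeta<s_*$. ∎

In our applications the left side of the identity is bounded and continuous. Then $H$ has polynomial growth by (4), and the identity holds for every $x$.

### B.3 Proof of Proposition 3.3

Write $\delta=x+g$, $\varepsilon:=a\eta/J$ and $p_j:=(\langle x_j\rangle/M)^\alpha$, so that $\sum_jp_j=1$. Differentiation gives
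$$\operatorname{tr}(S\nabla g)=-\varepsilon M^{-2}\sum_jp_j^{-\eta/\alpha}A_j,\qquad A_j:=\operatorname{tr}S_j-\{\eta+(2-\eta)p_j\}\frac{x_j^\top S_jx_j}{\langle x_j\rangle^2}.$$
Since $D\ge2/J+4\eta$,
$$A_j\ge\|S_j\|\,\{3\eta-2(p_j-1/J)\}.$$

Some $p_j$ is at most $1/J$, and its term in the sum is at least $3a\eta J^{\eta/\alpha}$. A term can be negative only if $p_j>1/J+\eta$, and it is then at least
$$-2bJ^{\eta/\alpha}(1+J\eta)^{-\eta/\alpha}\ge-2a\eta J^{\eta/\alpha}/J .$$
The sum is therefore at least $a\eta$. Also $\|g_j\|\le\varepsilon/M$, because $\langle x_j\rangle\le M$ and $\eta\le1$. Hence
$$\mathcal D(\omega,g)\le(J\varepsilon^2-2\varepsilon a\eta)\,\mathbb E_\omega M^{-2}=-\frac{a^2\eta^2}J\,\mathbb E_\omega M^{-2}.\qquad∎$$

### B.4 Removing thin shells from a Gaussian mixture

We use the following case of Fernández-Cara and Zuazua (2000, Theorem 3.1).

> **Null controllability.** Let $I$ be a bounded open interval, $O\subset I$ a nonempty open subinterval, $t_0>0$ and $V\in L^\infty(I)$. For every $z_0\in L^2(I)$ there is $u\in L^\infty(O\times(0,t_0))$ such that the solution of
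> $$z_t=\tfrac12z_{rr}-Vz+u\mathbf 1_O,\qquad z|_{\partial I}=0,\qquad z(\cdot,0)=z_0$$
> satisfies $z(\cdot,t_0)=0$. Moreover $\|u\|_\infty\le C\|z_0\|_2$, where $C$ depends only on $I$, $O$, $t_0$ and an upper bound for $\|V\|_\infty$.

**Lemma B.1.** Let $d\ge2$ and $0<a<a_1$. Let $r_j=r_0+j\ell$ for $j\ge1$, with $r_0\ge2$ and $0<\ell\le1$. Let $Q$ be continuous and radial, with $Q\asymp\langle y\rangle^{2-d}$. Then there are $h\in(0,\ell/8]$, a function $v:\mathbb R^d\to[a,a_1]$ and a measure $H$ such that:

1. $v$ is smooth with bounded derivatives of every order, and $v(\theta)=a_1$ whenever $|\|\theta\|-r_j|\le h/2$ for some $j\ge1$;
2. $H$ is carried by $\{v<a_1\}$, and $H(\|\theta\|\le r)=O(r^2)$;
3. $\int\phi_{v(\theta)}(x-\theta)\,H(d\theta)=(Q*\phi_{a_1})(x)$ for all $x$.

*Proof.* Put $t_0:=a_1-a$, and for $h\le\ell/8$ define
$$A_j:=\{y:|\|y\|-r_j|<h\},\qquad W_j:=\{y:\ell/4\le|\|y\|-r_j|<\ell/2\}.$$
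Let $A$ and $W$ be the respective unions over $j\ge1$. We first write $Q*\phi_{a_1}$ as a positive mixture of the densities $\phi_s(\cdot-y)$ with $y\notin A$ and $s\in[a,a_1]$. Constants below do not depend on $j$ or $h$.

*Mass outside the shells.* Start a standard Brownian motion $B$ from the measure $Q\mathbf 1_{A^c}\,dy$. Let $\zeta_A$ be its hitting time of the closure of $A$. Let $\zeta$ be the minimum of $\zeta_A$ and an independent uniform time in $(0,t_0)$. The measure $\lambda_0$ of $(B_\zeta,a_1-\zeta)$ is carried by $A^c\times[a,a_1]$. By the strong Markov property,
$$(Q\mathbf 1_{A^c})*\phi_{a_1}=\int\phi_s(\cdot-y)\,\lambda_0(dy,ds).\tag{9}$$

By symmetry of the killed heat kernel, the part of $\lambda_0$ with $\zeta<\zeta_A$ has density
$$t_0^{-1}\,\mathbb E\big[Q(B_t)\mathbf 1\{t<\zeta_A\}\mid B_0=y\big]$$
at $(y,a_1-t)$. For $y\in W$, the open ball of radius $\ell/8$ about $y$ misses the closure of $A$. The motion stays in that ball until time $t_0$ with a fixed positive probability. Hence, for some $c_0>0$,
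$$\lambda_0\ge c_0\langle y\rangle^{2-d}\,dy\,ds\qquad\text{on }W\times(a,a_1).\tag{10}$$

*Mass inside the shells.* For a radial function $w$, the substitution $z=r^{(d-1)/2}w$ turns $w_t=\frac12\Delta w$ into
$$z_t=\tfrac12z_{rr}-Vz,\qquad V(r):=\frac{(d-1)(d-3)}{8r^2}.$$
Apply null controllability with
$$I=(r_j-\ell/2,\,r_j+\ell/2),\qquad O=(r_j+\ell/4,\,r_j+\ell/3),\qquad z_0=r^{(d-1)/2}Q\,\mathbf 1\{|r-r_j|<h\}.$$
These configurations are translates of one another, and $V$ and its derivatives are bounded on $[2,\infty)$. The control bound and the energy estimate therefore give, uniformly in $j$,
$$\|u\|_\infty+\sup_t\|z(\cdot,t)\|_2\le C\|z_0\|_2\le C\sqrt h\,r_j^{(d-1)/2}r_j^{2-d}.$$

Let $\xi$ be a fixed smooth cutoff in $r-r_j$ that equals one for $|r-r_j|\le0.4\ell$ and zero for $|r-r_j|\ge0.45\ell$. On $\ell/3<|r-r_j|<\ell/2$, the function $z$, extended by zero to $t<0$, solves the homogeneous equation. Interior parabolic estimates give $|z|+|z_r|\le C\|z_0\|_2$ on the support of $\xi'$.

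It follows that $w_j:=r^{-(d-1)/2}\xi z$ is a compactly supported solution on $\mathbb R^d$ of
$$\partial_tw_j=\tfrac12\Delta w_j-\mu_j,\qquad w_j(\cdot,0)=Q\mathbf 1_{A_j},\qquad w_j(\cdot,t_0)=0 .$$
Here $\mu_j:=r^{-(d-1)/2}(\xi'z_r+\frac12\xi''z-u\mathbf 1_O)$ vanishes outside $W_j$, and
$$|\mu_j(y,t)|\le C\sqrt h\,\langle y\rangle^{2-d}.\tag{11}$$
Duhamel's formula at time $t_0$, convolved with $\phi_a$, reads
$$(Q\mathbf 1_{A_j})*\phi_{a_1}=\int_0^{t_0}\mu_j(\cdot,t)*\phi_{a_1-t}\,dt.\tag{12}$$

*Combining the two parts.* The sets $W_j$ are disjoint. By (10) and (11), for small $h$ the measure
$$\lambda:=\lambda_0+\sum_j\mu_j(y,a_1-s)\,dy\,ds$$
is nonnegative. It is carried by $A^c\times[a,a_1]$. By (9) and (12), $\int\phi_s(\cdot-y)\,d\lambda=Q*\phi_{a_1}$.

Finally, let $\beta_0:\mathbb R\to[0,1]$ be smooth, supported in $(-h,h)$ and equal to one on $[-h/2,h/2]$. Set
$$v(\theta):=a+t_0\sum_{j\ge1}\beta_0(\|\theta\|-r_j).$$
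Since $v=a$ on $A^c$, Lemma 3.2 applies to $\lambda$ with $S_0=I$ and $s_*=a_1$. It gives a measure $H$ on $\{v<a_1\}$ with property 3. The growth bound follows from (4), because $Q*\phi_{a_1}\le C\langle x\rangle^{2-d}$. ∎
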